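# Tail Determinacy by Moments via Two-Sided Bounds on the Dropping Speed of a Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a distribution *tail-determinate* if every distribution with the same moments has an asymptotically equivalent tail. We ask when this weakening of moment determinacy follows from bounds $e^{-c_2}\le f(x\pm\phi(|x|))/f(x)\le e^{-c_1}$ on both tails of the density $f$. Here $0<c_1<c_2$, and the step $\phi$ satisfies $0\le x\phi'/\phi\le\theta<1$. We prove that all such densities with monotone tails are tail-determinate if and only if
$$J(x)=2c_1\phi(x)\int_x^\infty\frac{dt}{t\phi(t)}-(c_2-c_1)\log\frac{x}{\phi(x)}\longrightarrow\infty .$$
The relative error is then $O(1/J(x))$, and this rate is sharp. Without monotonicity, the same criterion holds for the integrated tails. For $\phi(x)=a(\log x)^\alpha$ the criterion reads $\alpha\le(c_2+c_1)/(c_2-c_1)$. We also show that a symmetric density with locally integrable logarithm that satisfies Lin's condition is tail-determinate if and only if the remainder of Krein's integral is infinite or slowly varying. Stieltjes versions and an example are given.

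## 1. Introduction

This paper concerns what the moments say about the tail of a distribution when they do not determine the distribution itself.

Let $X\sim F$ have finite moments $m_n=\mathsf E[X^n]$ of all orders, and suppose that $\bar F(x)=\mathsf P\{X>x\}>0$ for all $x$. Let $V(F)$ be the set of distributions on $\mathbb R$ with the same moments as $F$. Then $F$ is M-determinate (M-det) if $V(F)=\{F\}$, and M-indeterminate (M-indet) otherwise. We consider the following weaker property, in the two usual settings.

(i) (Hamburger case) $F$ is **tail-determinate (T-det)** if $\bar G(x)/\bar F(x)\to1$ as $x\to\infty$ for every $G\in V(F)$.

(ii) (Stieltjes case) A distribution $F$ on $\mathbb R_+=[0,\infty)$ is **T-det on $\mathbb R_+$** if this holds for every $G\in V(F)$ supported on $\mathbb R_+$.

Nothing else is assumed about $G$, which may for instance be discrete. The property can fail. The lognormal distribution has the same moments as the distribution with masses proportional to $e^{-k^2/2}$ at the points $e^k$, $k\in\mathbb Z$, and the two tails are not equivalent.

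Wei and Zhang [11], and then Lin and Stoyanov [7], derived M-determinacy from the 'dropping speed' of the density:
$$\textbf{Condition (D)}\qquad \limsup_{|x|\to\infty}\frac{f(x+\operatorname{sign}(x)\phi(|x|))}{f(x)}<1 .$$
Their steps $\phi$ grow at most logarithmically, the basic choice being $\phi(x)=a(\log x)^\alpha$ with $\alpha\le1$. For $\alpha>1$, Condition (D) admits M-indet densities, such as those with tails $\exp\{-|x|/(\log|x|)^\alpha\}$. This suggests the following question.

*When the step is too long for the dropping speed to give M-determinacy, does the dropping speed still force the moments to determine the tails?*

For logarithmic steps with $\alpha>1$, Condition (D) alone does not suffice, but a two-sided bound on the ratio may. We determine exactly which steps and which pairs of bounds suffice for densities with monotone tails. The answer depends on the numerical values of the bounds, which play no role in [7] and [11].

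Several earlier works are related. By the Chebyshev–Markov–Stieltjes inequalities, $|\bar G-\bar F|$ is bounded by the Christoffel functions of $F$; see [1]. Lindsay and Basak [8] used this to show that the *absolute* difference of the tails is small, whereas we need it to be small relative to $\bar F$. Patie and Vaidyanathan [9] recover the asymptotics of a density from its moments, under an additional hypothesis on its Mellin transform. The closest analytic work is that of Levin and Lubinsky [4], who estimated Christoffel functions for regular even weights, mainly $\exp\{-|x|(\log|x|)^\beta\}$. We claim no novelty for such model weights. Our main criterion allows asymmetric densities whose rate of decay oscillates or changes abruptly, and these changes produce the threshold. Our second criterion covers Lin's condition [5] with no further growth or doubling assumption.

The Poisson integral bounds in Lemmas 2 and 5 are the classical tools behind the theorems of Carleman and Krein; see [3]. Bounding Christoffel functions by peak functions is also a standard idea; compare the fast decreasing polynomials of [2]. What we add is a pair of matching estimates, accurate up to a bounded term in $J$.

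Section 2 contains the results, Section 3 the lemmas, and Section 4 the proofs. Section 5 gives comments and an example.

## 2. Main Theorems and Corollaries

**Assumption 1.** The function $\phi$ is positive and continuously differentiable on $[x_0,\infty)$, $x_0\ge1$, and $0\le x\phi'(x)\le\theta\phi(x)$ there for some constant $\theta<1$.

Fix constants $0<c_1<c_2<\infty$. We say that $F$ satisfies **Condition (DD)** if, for all large $|x|$, it has a positive density $f$ with
$$e^{-c_2}\le\frac{f(x+\operatorname{sign}(x)\phi(|x|))}{f(x)}\le e^{-c_1}.$$
On a bounded interval $F$ may be arbitrary. All moments of such an $F$ are finite, by Lemma 6. Put
$$I(x)=\int_x^\infty\frac{dt}{t\phi(t)}\in(0,\infty],\qquad J(x)=2c_1\phi(x)I(x)-(c_2-c_1)\log\frac{x}{\phi(x)} .$$
The relative uncertainty of the tail is
$$\Delta_F(x)=\sup_{G\in V(F)}\left|\frac{\bar G(x)}{\bar F(x)}-1\right| .$$

### 2.1. Statements and Corollaries in the Hamburger Case

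The hypotheses below are invariant under $X\mapsto-X$, so each conclusion also holds for the left tail.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

(i) *$J(x)\to+\infty$ as $x\to\infty$. (This includes the case $I\equiv\infty$.)*

(ii) *Every $F$ that satisfies (DD) and whose density is monotone on each tail is T-det.*

(iii) *For every $F$ that satisfies (DD) and every $G\in V(F)$,*
$$\int_x^\infty\bar G(t)\,dt\sim\int_x^\infty\bar F(t)\,dt,\qquad x\to\infty .$$

If $I\equiv\infty$, Carleman's argument shows that (DD) implies M-determinacy. The substance of the theorem lies in the case $I<\infty$, which the next result makes quantitative.

**Theorem 2.** *Let Assumption 1 hold and let $I$ be finite.*

(a) *If $J(x)\to\infty$, then $\Delta_F(x)=O(1/J(x))$ for every $F$ that satisfies (DD) and whose density is monotone on each tail. For some symmetric $F$ of this kind, $\limsup_{x\to\infty}J(x)\Delta_F(x)>0$.*

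(b) *If $\liminf_{x\to\infty}J(x)=-\infty$, then there are a symmetric unimodal $F$ satisfying (DD) and a $G\in V(F)$ with $\limsup_{x\to\infty}\bar G(x)/\bar F(x)=\infty$.*

**Corollary 1.** *Let $\phi(x)=a(\log x)^\alpha$ with $a>0$ and $\alpha>1$, and put*
$$\alpha_*=\frac{c_2+c_1}{c_2-c_1}.$$
*For the class of distributions that satisfy (DD) and have monotone density tails:*

(a) *if $\alpha<\alpha_*$, every member is T-det and $\Delta_F(x)=O(1/\log x)$;*

(b) *if $\alpha=\alpha_*$, every member is T-det and $\Delta_F(x)=O(1/\log\log x)$;*

(c) *if $\alpha>\alpha_*$, then $\bar G/\bar F$ is unbounded for some member $F$ and some $G\in V(F)$.*

*In (a) and (b), $O$ cannot be replaced by $o$.*

**Corollary 2.** *Let Assumption 1 hold and let $\gamma\in(0,1)$. All distributions with positive monotone density tails and*
$$\lim_{|x|\to\infty}\frac{f(x+\operatorname{sign}(x)\phi(|x|))}{f(x)}=\gamma$$
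*are T-det if and only if*
$$\liminf_{x\to\infty}\frac{\phi(x)I(x)}{\log(x/\phi(x))}>0 .$$
*In particular, they are T-det for $\phi(x)=a(\log x)^\alpha$ with any $\alpha\ge0$.*

These results concern whole classes of densities. For an individual density we have a criterion under Lin's **Condition L**: for large $x$ the density is positive and continuously differentiable, and $L(x)=-xf'(x)/f(x)$ is nondecreasing and tends to $\infty$.

**Theorem 3.** *Let $F$ have a symmetric density $f$ that satisfies Condition L, with $\log f$ locally integrable. Put*
$$K(x)=\int_x^\infty\frac{-\log f(t)}{t^2}\,dt .$$
*Then $F$ is T-det if and only if either $K\equiv\infty$ or $K$ is slowly varying at infinity. In both cases $\Delta_F(x)\to0$.*

By the theorems of Krein and Lin (see [5], [6]), such an $F$ is M-det if and only if $K\equiv\infty$. Thus the same integral decides both properties.

### 2.2. Statement in the Stieltjes Case

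**Theorem 4.** (a) *Let Assumption 1 hold. Consider the distributions on $\mathbb R_+$ that have, for large arguments, a positive nonincreasing density $g$ with*
$$e^{-c_2}\le\frac{g((x+\phi(x))^2)}{g(x^2)}\le e^{-c_1}.$$
*All of them are T-det on $\mathbb R_+$ if and only if $J(x)\to\infty$.*

(b) *Let $g$ be a density on $\mathbb R_+$ that satisfies Condition L, with $\log g(t^2)$ locally integrable on $\mathbb R$. Its distribution is T-det on $\mathbb R_+$ if and only if $\int_x^\infty(-\log g(t^2))\,t^{-2}dt$ is infinite or slowly varying.*

## 3. Auxiliary Lemmas

Below, $C$ denotes a positive constant that does not depend on $x$ and may change from line to line. The number $x_*\ge1$ is a sufficiently large fixed threshold. We use the same letter for a distribution and its measure.

We need three classical facts; see [1, Chapters 2 and 3] and [10]. Let
$$\rho(x)=\inf\{\mathsf E[P(X)^2]:\ P\text{ a real polynomial},\ P(x)=1\}.$$

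**(F1)** $\rho(x)=\max\{G(\{x\}):G\in V(F)\}$.

**(F2)** $G_1([x,\infty))-G_2((x,\infty))\le\rho(x)$ for all $G_1,G_2\in V(F)$. In particular, $\Delta_F\le\rho/\bar F$.

**(F3)** Let $F$ be M-indet. Call $G\in V(F)$ *N-extremal* if the polynomials are dense in $L^2(G)$. Each real number lies in the support of exactly one N-extremal $G$. This support is infinite and has no finite accumulation point, and $G(\{a\})=\rho(a)$ at each of its points $a$.

**Lemma 1.** *Let $F$ be symmetric and continuous, with $\bar F>0$. If $\bar G\sim\bar F$ for every symmetric $G\in V(F)$, then $\rho(x)=o(\bar F(x))$.*

**Proof.** If $F$ is M-det, then $\rho\equiv0$ by (F1). Otherwise let $G$ be the N-extremal solution with an atom at $0$. It is symmetric by the uniqueness in (F3), so its support is unbounded above.

Since $\bar G\sim\bar F$ and $F$ is continuous, we also have $\bar G(x-)\sim\bar F(x)$. Hence $\rho(a)=o(\bar F(a))$ along the atoms $a$ of $G$. For consecutive atoms $a<b$,
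$$\bar F(a)\sim\bar G(a)=\bar G(b-)\sim\bar F(b).$$
If $a<x<b$, choose $H\in V(F)$ with $H(\{x\})=\rho(x)$. By (F2),
$$\rho(x)\le H((a,\infty))-H([b,\infty))\le G((a,b))+\rho(a)+\rho(b)=\rho(a)+\rho(b).$$
The right-hand side is $o(\bar F(x))$. ∎

For $F$ with finite moments, define
$$\omega(r)=\sup_{k\ge0}\log\frac{r^{2k}}{m_{2k}},\qquad \sigma(x)=\frac2\pi\int_0^\infty\frac{\omega(s)}{s^2+4x^2}\,ds .$$
The function $\omega$ is nonnegative and nondecreasing.

**Lemma 2.** *If $\sigma\equiv\infty$, then $F$ is M-det. Otherwise, for all large $x$ and every entire function $\Phi$ with $\Phi\ge0$ on $\mathbb R$ and $\Phi(x)=1$,*
$$\rho(x)\le\int_{|t-x|<x/2}\Phi\,dF+30x\max_{|z-x|=x/2}|\Phi(z)|\,e^{-\sigma(x)|\operatorname{Im}z|}.\tag{1}$$

**Proof.** Let $G\in V(F)$, and for $z=t+iy$ with $y\neq0$ put
$$S(z)=\int\frac{d(G-F)(s)}{z-s}.$$
All moments of $G-F$ vanish, so $z^{2k}S(z)=\int s^{2k}(z-s)^{-1}d(G-F)(s)$. Therefore $|yS(z)|\le2e^{-\omega(|z|)}$.

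In particular, $|S|\le1$ in the half-plane $y\ge2$. For $y>2$, the Poisson inequality in this half-plane gives
$$\log|S(z)|\le-\frac{y-2}{\pi}\int_{\mathbb R}\frac{\omega(|s|)\,ds}{(s-t)^2+(y-2)^2}\le-\frac{2(y-2)}{\pi}\int_0^\infty\frac{\omega(s)\,ds}{s^2+|z|^2}.$$
In the last step we paired $s$ with $-s$ and used $1/p+1/q\ge4/(p+q)$.

If $\sigma\equiv\infty$, it follows that $S\equiv0$, so $G=F$. Otherwise $\sigma(x)\le1$ for large $x$. The two bounds on $S$ and the symmetry $S(\bar z)=\overline{S(z)}$ then yield
$$|yS(z)|\le15x\,e^{-\sigma(x)|y|},\qquad |z|\le2x .\tag{2}$$

Put $\chi(z)=1-4(z-x)^2/x^2$. On the circle $|z-x|=x/2$ we have $|\chi(z)|=4|y|/x$. Hence $\chi(z)\Phi(z)/(z-s)$ is bounded on this circle uniformly in real $s$. By Fubini's theorem and Cauchy's formula,
$$\int_{|s-x|<x/2}\chi\Phi\,d(G-F)=\frac1{2\pi i}\oint_{|z-x|=x/2}\chi(z)\Phi(z)S(z)\,dz .$$
By (2), the right-hand side is bounded in modulus by the last term of (1). On the real interval of integration, $0\le\chi\le1$ and $\chi(x)\Phi(x)=1$. So $G(\{x\})$ is at most the right-hand side of (1), and (F1) completes the proof. ∎

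**Lemma 3.** *Let $p\in C^1[x_*,\infty)$, with $tp'(t)$ nondecreasing and tending to $\infty$. Put $Y=\max(|X|,x_*)$. If $\mathsf E[e^{p(Y)}]<\infty$, then all moments of $X$ are finite, and $\omega(r)\ge p(r)-2\log r-C$ for large $r$.*

**Proof.** Let $\lambda=rp'(r)$ and choose $k$ with $2k\le\lambda<2k+2$. Since $p$ is convex in $\log t$, we have $p(t)\ge p(r)+\lambda\log(t/r)$. Hence $X^{2k}\le Y^\lambda\le r^\lambda e^{p(Y)-p(r)}$, and so $m_{2k}\le Cr^{2k+2}e^{-p(r)}$. ∎

The next function is a normalized Macdonald function of imaginary order.

**Lemma 4.** *The entire function*
$$\psi(w)=\int_{\mathbb R}e^{iw\xi-\cosh\xi}\,d\xi\Big/\int_{\mathbb R}e^{-\cosh\xi}\,d\xi$$
*is even, is real on $\mathbb R$, and has $\psi(0)=1$. For real $u$ and $v$,*
$$|\psi(u)|\le C(1+|u|)e^{-\pi|u|/2},\qquad|\psi(u+iv)|\le C(2+2|v|)^{|v|}.$$

**Proof.** For $u\ge0$, move the contour to $\operatorname{Im}\xi=\pi/2-\eta$, where $\eta=1/(1+u)$. On this line $\operatorname{Re}\cosh\xi=\sin\eta\,\cosh(\operatorname{Re}\xi)\ge\eta|\operatorname{Re}\xi|/2$. So the numerator is at most $4\eta^{-1}e^{-u(\pi/2-\eta)}$ in modulus, which gives the first bound. At $w=u+iv$ its modulus is at most
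$$2\int_0^\infty e^{|v|\xi-e^\xi/2}\,d\xi\le2^{|v|+2}\,\Gamma(|v|+1)\le4(2+2|v|)^{|v|}.\qquad∎$$

For lower bounds on $\rho$ we use the kernel
$$\kappa(\tau)=\frac1{\pi^2}\int_0^\pi\frac{\sin\vartheta\,d\vartheta}{\tau^2-2\tau\cos\vartheta+1}=\frac1{\pi^2\tau}\log\left|\frac{\tau+1}{\tau-1}\right| .$$
It is an average of Poisson kernels, hence a probability density, and it is even. For large $|\tau|$ we have $\kappa(\tau)=2/(\pi\tau)^2+O(\tau^{-4})$. Consequently $\bar\kappa(\tau)=\int_\tau^\infty\kappa$ satisfies
$$\Big|\bar\kappa(\tau)-\frac{2}{\pi^2\tau}\mathbf 1_{\{\tau\ge1\}}\Big|\le\frac{C}{(1+\tau)^2},\qquad\tau>0.\tag{3}$$

**Lemma 5.** *Let $F$ have finite moments and a density $f=e^{-Q}$ with $\int|Q(t)|(1+t^2)^{-1}dt<\infty$. Then for real $x$ and $\ell>0$,*
$$\rho(x)\ge\ell f(x)e^{-W(x,\ell)},\qquad\text{where}\quad W(x,\ell)=\int_{\mathbb R}[Q(x+\ell\tau)-Q(x)]\,\kappa(\tau)\,d\tau .$$

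**Proof.** Let $U$ be the Poisson integral of $Q$ in each of the two half-planes, and let $P$ be a real polynomial with $P(x)=1$. Off the real axis, $\log|P|^2$ is at most the Poisson integral of its boundary values $\log(P^2f)+Q$. The Poisson kernel at height $|y|$ is at most $1/(\pi|y|)$. So Jensen's inequality gives
$$\log|P(z)|^2\le\log\frac{\mathsf E[P(X)^2]}{\pi|y|}+U(z),\qquad y=\operatorname{Im}z .$$
Average this over the circle $|z-x|=\ell$. The mean of the left-hand side is nonnegative, by subharmonicity. The mean of $\log|y|$ is $\log(\ell/2)$, and the mean of $U$ is $Q(x)+W(x,\ell)$. Hence $\mathsf E[P(X)^2]\ge(\pi/2)\,\ell f(x)e^{-W(x,\ell)}$. ∎

Now let Assumption 1 hold, and put
$$T(x)=x+\phi(x),\qquad A(x)=\int_{x_0}^x\frac{dt}{\phi(t)} .$$
For $t\ge s\ge x_0$ we have $1\le\phi(t)/\phi(s)\le(t/s)^\theta$. Thus $x/\phi(x)$ is increasing and is at least $x^{1-\theta}/C$. Moreover,
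$$A(x)\le\frac{x}{(1-\theta)\phi(x)},\qquad 1-\log\frac{T(x)}x\le A(T(x))-A(x)\le1 .\tag{4}$$
For the lower bound, put $\varepsilon=\phi(x)/x$. Then $A(T(x))-A(x)\ge\varepsilon^{-1}\log(1+\varepsilon)$, and $(1+\varepsilon^{-1})\log(1+\varepsilon)\ge1$.

To cover the Stieltjes case as well, we work with a condition slightly weaker than (DD):
$$e^{-c_2}\le\frac{f(\pm T(x))}{f(\pm x)}\le e^{-c_1}\frac{T(x)}{x},\qquad x\ge x_*.\tag{5}$$

**Lemma 6.** *Let Assumption 1 and (5) hold, and put $R=-\log\bar F$. Then all moments of $F$ are finite. For $x\ge x_*$,*
$$e^{-c_2}\le\frac{\bar F(T(x))}{\bar F(x)}\le e^{-c_1}\Big(\frac{T(x)}x\Big)^2.\tag{6}$$
*For $t\ge s\ge x_*$,*
$$c_1[A(t)-A(s)-1]-2\log\frac ts\le R(t)-R(s)\le c_2\Big[A(t)-A(s)+1+\log\frac ts\Big].\tag{7}$$
*For large $x$,*
$$\sigma(x)\ge\frac{2c_1}{\pi}I(x)-\frac C{\phi(x)}.\tag{8}$$

**Proof.** We have $\bar F(T(x))=\int_x^\infty f(T(u))T'(u)\,du$, and $1\le T'(u)\le T(u)/u\le T(x)/x$ for $u\ge x$. This gives (6).

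Let $T^j$ denote the iterates of $T$, and choose $j$ with $T^j(s)\le t<T^{j+1}(s)$. By (6) and (4),
$$c_1j-2\log\frac ts\le R(t)-R(s)\le c_2(j+1),\qquad j-\log\frac ts\le A(t)-A(s)\le j+1 .$$
Together these give (7).

The same argument applies to the left tail, so $\mathsf P\{|X|>t\}\le Ct^2e^{-c_1A(t)}$. The function $p(t)=c_1A(t)-4\log t$ has a bounded derivative. Hence $\int^\infty p'(t)e^{p(t)}\mathsf P\{|X|>t\}\,dt$ converges and Lemma 3 applies. Thus the moments are finite, and $\omega(r)\ge c_1A(r)-C\log r$ for large $r$. It follows that
$$\sigma(x)\ge\frac{2c_1}\pi\int_x^\infty A(s)\Big(\frac1{s^2}-\frac{4x^2}{s^4}\Big)ds-\frac{C\log x}x .$$
Here $\int_x^\infty A(s)s^{-2}ds=A(x)/x+I(x)$. Also $A(s)\le Cs/\phi(x)$ for $s\ge x$ by (4), and $(\log x)/x\le C/\phi(x)$. This proves (8). ∎

## 4. Proofs of the Main Results

**Proof of Theorem 1.** We show (i) ⇒ (iii) ⇒ (ii) ⇒ (i). The first two implications use only (5) in place of (DD).

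*Step 1: an upper bound for $\rho$.* Assume (i) and (5). If $I\equiv\infty$, then $F$ is M-det by (8) and Lemma 2, and there is nothing to prove. So let $I$ be finite.

Let $h=f/\bar F=R'$ be the hazard rate. We claim that for large $x$,
$$\frac{\rho(x)}{\bar F(x)}\le C\int_{|r|<x/2}\frac{h(x+r)\,dr}{(1+J(x)|r|/\phi(x))^2}+\frac1x .\tag{9}$$

Put
$$\ell=\phi(x),\quad n=\frac x\ell,\quad N=\frac{J(x)}{20},\quad c=\frac{c_1+c_2}2,\quad b=\frac{c_2-c_1}2 .$$
Let $M$ be a large constant, fixed below independently of $x$. We apply Lemma 2 to
$$\Phi(z)=\exp\Big\{cw-\frac{Mw^2}n\Big\}\,\psi\Big(\frac{bw}\pi\Big)^2\Big(\frac{\sin Nw}{Nw}\Big)^4,\qquad w=\frac{z-x}\ell=u+iv .$$

First let $t=x+u\ell$ be real, with $|u|\le n/2$. Assumption 1 gives $|\ell/\phi(s)-1|\le C|s-x|/x$ for $|s-x|\le x/2$. Hence $|A(t)-A(x)-u|\le Cu^2/n$. The expression $cu-b|u|$ equals $c_1u$ for $u\ge0$ and $c_2u$ for $u\le0$. So (7) yields
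$$R(t)-R(x)\ge cu-b|u|-Cu^2/n-C .$$
If $M$ is large and $N\ge1$, Lemma 4 now gives
$$\Phi(t)\le C\,\frac{\bar F(x)}{\bar F(t)}\cdot\frac{(1+|u|)^2}{(1+N|u|)^4}\le C\,\frac{\bar F(x)}{\bar F(t)}\cdot\frac1{(1+N|u|)^2}.$$
Integrating against $dF$ produces the first term of (9).

Next let $|w|=n/2$. Then
$$\operatorname{Re}(-w^2/n)=-n/4+2v^2/n\le-n/4+|v|.\tag{10}$$
We use (10), Lemma 4 and the inequality $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}$ to get
$$\log|\Phi(z)|\le C+\Big(\frac c2-\frac M4\Big)n+|v|\Big(M+C+\frac{c_2-c_1}\pi\log n+4N\Big).$$
Subtract $\sigma(x)|\operatorname{Im}z|=\sigma(x)\ell|v|$ and apply (8). The coefficient of $|v|$ becomes at most
$$M+C+\frac{J(x)}5-\frac{J(x)}\pi ,$$
which is negative for large $x$. So the last term of (1) is at most $Cx\,e^{(c/2-M/4)n}$.

By (7) and (4), $\bar F(x)\ge e^{-Cn}$. Also $n\ge x^{1-\theta}/C$. Hence, for a sufficiently large fixed $M$, that term is at most $\bar F(x)/x$ for large $x$. This proves (9).

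*Step 2: (i) ⇒ (iii).* Fix $\varepsilon>0$. If $s$ is large and $s\le x\le T(s)$, then $J(x)/\phi(x)\ge1/(\varepsilon\phi(s))$.

For $|r|<T(s)/2$, the interval $[s+r,T(s)+r]$ lies in $[s/4,\infty)$ and has length $\phi(s)\le4\phi(s/4)$. It is therefore covered by four steps of $T$. By (6), the integral of $h$ over it is at most $4c_2$. Integrating (9) and using Fubini's theorem, we obtain
$$\int_s^{T(s)}\frac{\rho(x)}{\bar F(x)}\,dx\le C\varepsilon\phi(s)+\frac{\phi(s)}s .$$
On $[s,T(s)]$ the function $\bar F$ varies by a factor of at most $e^{c_2}$. Hence $\int_s^{T(s)}\rho=o\big(\int_s^{T(s)}\bar F\big)$. Summing over $s=T^j(x)$, $j\ge0$, gives $\int_x^\infty\rho=o\big(\int_x^\infty\bar F\big)$. Now (iii) follows from (F2).

*Step 3: (iii) ⇒ (ii).* If $f$ is monotone on the right tail, then $\bar F(t)\ge\phi(t)f(T(t))$. Thus
$$h(t)\le e^{c_2}/\phi(t)\qquad\text{for large }t.\tag{11}$$
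This is our only use of monotonicity.

By (6), the product $\phi\bar F$ decreases geometrically along the orbit of any large $x$. So $\int_x^\infty\bar F\le C\phi(x)\bar F(x)$.

Fix $\varepsilon\in(0,1)$ and consider the intervals $[x-\varepsilon\phi(x),x]$ and $[x,x+\varepsilon\phi(x)]$. By (11), $\bar F=(1+O(\varepsilon))\bar F(x)$ on both. By (iii), the integral of $\bar G-\bar F$ over each is $o(\phi(x)\bar F(x))$. Since $\bar G$ is nonincreasing, $\bar G(x)$ lies between its averages over the two intervals. Hence $\limsup|\bar G(x)/\bar F(x)-1|\le C\varepsilon$, and (ii) follows.

*Step 4: a family of extremal densities.* Suppose only that Assumption 1 holds and $I$ is finite, so that $\phi(x)\to\infty$. Choose $x_*$ so that
$$q_1(t):=\frac{c_1}{\phi(t)}+\frac{c_1}t\ \le\ q_2(t):=\frac{c_2}{\phi(t)}-\frac1t,\qquad t\ge x_* .$$
Let $(x_k)_{k\ge1}$ satisfy
$$x_1\ge2x_*,\qquad x_{k+1}\ge8x_k,\qquad\phi(x_{k+1})\ge2\phi(x_k).$$
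Every sequence tending to infinity has a subsequence of this kind.

Define $q=0$ on $[0,x_*)$, $q=q_2$ on the intervals $[x_k/2,x_k]$, and $q=q_1$ elsewhere on $[x_*,\infty)$. Let
$$f=e^{-Q},\qquad Q(t)=Q(0)+\int_0^{|t|}q(s)\,ds,$$
where $Q(0)$ is the normalizing constant. This density is symmetric, continuous and unimodal. By (4),
$$c_1\le Q(T(x))-Q(x)\le c_2-\log\frac{T(x)}x,\qquad x\ge x_* ,\tag{12}$$
so (DD) holds. Lemma 5 applies because $I$ is finite.

For $t\ge x\ge x_*$ we have $tq(t)\ge\lambda:=c_1x/\phi(x)$, and hence $f(t)\le f(x)(x/t)^\lambda$. For large $x$ this gives
$$\bar F(x)\le\frac{xf(x)}{\lambda-1}\le C\phi(x)f(x).\tag{13}$$

Now let $x=x_k$ with $k$ large, write $\phi=\phi(x)$, and let $0<\ell\le\phi$. Put $d(r)=Q'(x+r)-Q'(x-r)$. By Fubini's theorem,
$$W(x,\ell)=\int_0^\infty d(r)\,\bar\kappa(r/\ell)\,dr .$$
We have $|d(r)|\le C/\phi$ outside $[x/2,2x]$, and
$$\int_{x/2}^{2x}|d(r)|\,dr\le CA(3x)\le\frac{Cx}\phi.\tag{14}$$
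Therefore (3) gives
$$W(x,\ell)\le\frac{2\ell}{\pi^2}\int_\ell^\infty\frac{d(r)}r\,dr+C .$$

We estimate this integral on three ranges. For $0<r<x/2$,
$$d(r)=q_1(x+r)-q_2(x-r)\le-\frac{c_2-c_1}\phi+\frac Cx<0 .$$
Discarding the range $[\ell,\phi]$, we get
$$\int_\ell^{x/2}\frac{d(r)}r\,dr\le-\frac{c_2-c_1}\phi\log\frac x\phi+\frac C\phi .$$
The range $[x/2,2x]$ contributes at most $C/\phi$, by (14). Finally,
$$\begin{aligned}\int_{2x}^\infty\frac{d(r)}r\,dr&=\int_{3x}^\infty\frac{q(t)\,dt}{t-x}+\int_x^\infty\frac{q(t)\,dt}{t+x}\le2\int_x^\infty\frac{q(t)}t\,dt+\frac C\phi\\&\le2c_1I(x)+\sum_{j>k}\frac C{\phi(x_j)}+\frac C\phi\le2c_1I(x)+\frac C\phi .\end{aligned}$$
Adding the three ranges gives
$$W(x,\ell)\le\frac{2\ell J(x)}{\pi^2\phi}+C .$$

Take $\ell=\phi/\max(1,J(x))$. Lemma 5 and (13) give, for large $k$,
$$\frac{\rho(x_k)}{\bar F(x_k)}\ge\begin{cases}C^{-1}/J(x_k),&J(x_k)\ge1,\\[2pt] C^{-1}\exp\{-2J(x_k)/\pi^2\},&J(x_k)<1.\end{cases}\tag{15}$$

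*Step 5: (ii) ⇒ (i).* Suppose that (i) fails. Then $I$ is finite, and in Step 4 we can choose $x_k$ with $J(x_k)$ bounded above. By (15), $\rho/\bar F$ does not tend to zero. By Lemma 1, some symmetric $G\in V(F)$ has a tail not equivalent to $\bar F$. So (ii) fails. ∎

**Proof of Theorem 2.** (a) Substituting (11) into (9) gives $\rho(x)/\bar F(x)\le C/J(x)+1/x$. Since $J(x)\le2c_1I(x_0)\phi(x)\le x$ for large $x$, fact (F2) yields $\Delta_F=O(1/J)$.

For sharpness, take $F$ from Step 4. By (F1), there is $G_k\in V(F)$ with mass $\rho(x_k)$ at $x_k$. As $F$ is continuous, one of $\bar G_k(x_k)$ and $\bar G_k(x_k-)$ differs from $\bar F(x_k)$ by at least $\rho(x_k)/2$. By (15) and the continuity of $J$, we get $\limsup J\Delta_F>0$.

(b) In Step 4 choose $x_k$ with $J(x_k)\to-\infty$. By (15), there are indices $k_1<k_2<\cdots$ with $\rho(x_{k_j})\ge4^j\bar F(x_{k_j})$. With $G_k$ as above, the mixture $G=\sum_{j\ge1}2^{-j}G_{k_j}$ belongs to $V(F)$. It satisfies $\bar G(x_{k_j}-)\ge2^j\bar F(x_{k_j})$. ∎

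**Proof of Corollary 1.** Assumption 1 holds for large $x_0$, and $\phi(x)I(x)=(\log x)/(\alpha-1)$. Hence
$$J(x)=(c_2-c_1)\Big[\frac{\alpha_*-\alpha}{\alpha-1}\log x+\alpha\log\log x+\log a\Big].$$
All the claims now follow from Theorem 2. ∎

**Proof of Corollary 2.** Put $\eta(x)=\phi(x)I(x)/\log(x/\phi(x))$. If $\liminf\eta>0$, choose $c_1<\log(1/\gamma)<c_2$ with $c_2-c_1<2c_1\liminf\eta$. Then (DD) holds and $J\to\infty$, so Theorem 1 applies.

If $\liminf\eta=0$, then $I$ is finite. Put $c_1=\log(1/\gamma)$, and choose $x_k$ as in Step 4 with $\varepsilon_k:=3c_1\eta(x_k)\to0$. Repeat Step 4 with $c_1+\varepsilon_k$ in place of $c_2$ on the interval $[x_k/2,x_k]$.

Assumption 1 gives $\phi I\ge1$, so $\varepsilon_kx_k/\phi(x_k)\to\infty$. After finitely many $x_k$ are deleted, the inequalities $q_1\le q_2$ on $[x_k/2,x_k]$ and $d<0$ on $(0,x_k/2)$ therefore still hold. All constants remain independent of $k$.

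The dropping speed of the new density tends to $\gamma$. Estimate (15) holds with $J(x_k)$ replaced by
$$2c_1\phi(x_k)I(x_k)-\varepsilon_k\log\frac{x_k}{\phi(x_k)}=-c_1\phi(x_k)I(x_k)<0 .$$
By Lemma 1, this distribution is not T-det. ∎

**Proof of Theorem 3.** Put $Q=-\log f$, so that $L(x)=xQ'(x)$ and $Q(x)/\log x\to\infty$. Lemma 3 with $p(t)=Q(t)-2\log t$ shows that all moments are finite and that $\omega(r)\ge Q(r)/2$ for large $r$. Hence
$$\sigma(x)\ge K(x)/(5\pi)\qquad\text{for large }x.\tag{16}$$
If $K\equiv\infty$, then $F$ is M-det by Lemma 2. Assume from now on that $K$ is finite.

*Sufficiency.* Let $K$ be slowly varying. By Lemma 2 we may assume that $\sigma$ is finite. Put
$$n=Q(4x),\qquad\ell=x/n,\qquad N=\ell\sigma(x)/4 .$$
Since $n\le8x[K(4x)-K(8x)]=o(xK(x))$, estimate (16) gives $N\to\infty$.

We have $L(2x)\log2\le Q(4x)-Q(2x)\le n$. Thus $c:=L(x)/n\le2$, and $Q'\le2/\ell$ on $[x,2x]$. It follows that
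$$\bar F(x)\ge e^{-2}\ell f(x)\ge e^{-2}\ell e^{-n}.\tag{17}$$

Apply Lemma 2 to
$$\Phi(z)=\exp\Big\{cw-\frac{16w^2}n\Big\}\Big(\frac{\sin Nw}{Nw}\Big)^2,\qquad w=\frac{z-x}\ell=u+iv .$$
For real $u$ with $|u|\le n/2$, Condition L gives
$$Q(x+u\ell)-Q(x)\ge L(x)\log(1+u/n)\ge cu-2u^2/n .$$
So the integral in (1) is at most $\pi\ell f(x)/N$. On the circle $|w|=n/2$, inequality (10) gives
$$|\Phi(z)|e^{-\sigma(x)\ell|v|}\le\exp\{-3n+(16-2N)|v|\}\le e^{-3n}$$
once $N\ge8$. By (17),
$$\frac{\rho(x)}{\bar F(x)}\le\frac CN+Cne^{-2n}\to0 .$$
Hence $\Delta_F\to0$ by (F2).

*Necessity.* For large $x$ put
$$K_1(x)=\int_x^\infty\frac{L(t)}{t^2}\,dt=\int_x^\infty\frac{Q(t)-Q(x)}{t^2}\,dt=(xK(x))' .$$
If $Q'=o(K_1)$, then l'Hôpital's rule gives $Q=o(xK)$. This says that $xK'/K\to0$, so $K$ is slowly varying.

Suppose that $K$ is not slowly varying. Then there are a constant $B$ and arbitrarily large $s$ with $K_1(s)\le BQ'(s)$. For such an $s$ put $\lambda=L(s)\ge2$ and $\ell=s/\lambda$. For $t\ge s$,
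$$0\le Q'(t)\le K_1(t)\le K_1(s)\le B/\ell .\tag{18}$$
For $x\in[2s,3s]$, split $W(x,\ell)=W_1(x)+W_2(x)$ according to $|\tau|\le\lambda$ and $|\tau|>\lambda$.

For $0\le r\le s$, inequality (18) gives
$$\begin{aligned}&\int_{2s}^{3s}[Q(x+r)+Q(x-r)-2Q(x)]\,dx\\&\quad=\int_0^r\big\{[Q(3s+t)-Q(3s-t)]-[Q(2s+t)-Q(2s-t)]\big\}\,dt\le\frac{Br^2}\ell .\end{aligned}$$
So the average of $W_1$ over $[2s,3s]$ is at most $(B/\lambda)\int_0^\lambda\tau^2\kappa(\tau)\,d\tau\le CB$.

Next,
$$W_2(x)\le C\ell\int_{|t-x|>s}\frac{(Q(t)-Q(x))_+}{(t-x)^2}\,dt .$$
The range $|t|\le x_*$ contributes $O(\ell/s^2)$, because $Q$ is locally integrable. The integrand vanishes for $x_*\le|t|\le x$. On the remaining range, $|t-x|\ge|t|/4$. Thus $W_2(x)\le C+C\ell K_1(x)\le C+CB$.

Hence some $x\in[2s,3s]$ has $W(x,\ell)\le C$, with $C$ independent of $s$. As in (13), $\bar F(x)\le xf(x)/(\lambda-1)\le6\ell f(x)$. Lemma 5 gives $\rho(x)\ge\bar F(x)/C$ for arbitrarily large $x$. By Lemma 1, $F$ is not T-det. ∎

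**Proof of Theorem 4.** For $Y\ge0$, let $Z\sim F$ be $\sqrt Y$ multiplied by an independent fair sign. Then $\mathsf P\{Y>x^2\}=2\bar F(x)$ for $x>0$, and the density of $Z$ is $f(x)=|x|g(x^2)$. This symmetrization maps the distributions on $\mathbb R_+$ with the moments of $Y$ bijectively onto the symmetric members of $V(F)$.

(a) The density $f$ satisfies (5). Since $g$ is nonincreasing,
$$\bar F(t)\ge\phi(t)\,t\,g(T(t)^2)\ge e^{-c_2}\phi(t)f(t),$$
so (11) holds. If $J\to\infty$, Steps 1–3 show that $F$ is T-det. Hence $Y$ is T-det on $\mathbb R_+$.

If $J$ does not tend to $\infty$, take $Z\sim F$ from Step 5 and put $Y=Z^2$. Then $g(x^2)=f(x)/x$ is decreasing, and by (12) it satisfies the required bounds. The symmetric $G$ found in Step 5 shows that $Y$ is not T-det on $\mathbb R_+$.

(b) The density $f$ satisfies the hypotheses of Theorem 3, and $-\log f(t)\sim-\log g(t^2)$. By Lemma 1 and (F2), $Y$ is T-det on $\mathbb R_+$ if and only if $F$ is T-det. Theorem 3 completes the proof. ∎

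## 5. Comments and Illustrative Example

The two terms of $J$ have separate origins. The first comes from (8) and measures how finely the moments locate mass, relative to one step $\phi(x)$. The second is the cost of an abrupt change in the rate of decay, from $c_2/\phi$ just to the left of $x$ to $c_1/\phi$ just to the right. Step 4 shows that such a change is the worst case allowed by (DD).

As $c_2\to\infty$, the threshold $\alpha_*$ decreases to $1$. So for logarithmic steps, the one-sided Condition (D) does not guarantee tail determinacy anywhere beyond the range $\alpha\le1$ of [7] and [11]. As $c_2-c_1\to0$ with $c_1$ fixed, the threshold tends to infinity.

Statement (iii) of Theorem 1 says that the moments determine the stop-loss transform $\mathsf E[(X-x)_+]$ asymptotically. It requires no smoothness or monotonicity of the density.

**Example.** (a) *Let $1<\alpha<4$, and let $f$ be a positive continuous density on $\mathbb R$ such that, for large $|x|$,*
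$$f(x)=C_0\exp\Big\{-\frac{|x|+\frac12\sqrt{|x|}\,\sin\sqrt{|x|}}{(\log|x|)^\alpha}\Big\}.$$
*Then $F$ is M-indet and T-det, with $\Delta_F(x)=O(1/\log x)$.*

Krein's integral converges, so $F$ is M-indet. With $Q=-\log f$,
$$Q'(x)=\frac{1+\frac14\cos\sqrt x+o(1)}{(\log x)^\alpha}.$$
Thus the density tails are monotone, while Condition L fails because $xQ'(x)$ is not eventually monotone. Condition (DD) holds with $\phi(x)=(\log x)^\alpha$ for any $0<c_1<3/4$ and $c_2>5/4$. We can therefore make $\alpha_*$ as close to $4$ as we wish, and Corollary 1(a) applies.

(b) *Let $\phi(x)=\exp\sqrt{\log x}$. There are two symmetric unimodal M-indet densities whose dropping speeds both tend to $e^{-1}$, of which exactly one is T-det.*

Here $\phi(x)I(x)=2(1+\sqrt{\log x})$. Take a positive continuous symmetric unimodal density proportional to $e^{-A(|x|)}$ for large $|x|$. By (4), its dropping speed tends to $e^{-1}$. It satisfies Condition L, and $K(x)\sim I(x)$ is finite and slowly varying. So it is M-indet by Krein's theorem and T-det by Theorem 3. On the other hand, $\phi(x)I(x)/\log(x/\phi(x))\to0$, and the construction in the proof of Corollary 2 supplies the second density.
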